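# All or Nothing: Mutual Information Sets the Price of Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered estimators use pseudo-labels to improve on the average of a few gold-standard labels. Mani et al. (2025) showed that one such estimator, PPI++, is worse than that average when the pseudo-labels are weak. We determine how much of this harm is unavoidable for *any* estimator. Suppose labels are bounded, and require the mean squared error to be at most $1+e^{-nr}$ times that of the $n$-label average under every distribution. If the mutual information between label and pseudo-label is below $r$, no such estimator gains anything to first order. A single such estimator attains the semiparametric efficiency bound wherever the mutual information exceeds $r$. We also find the exact threshold for unbiased estimators. It never exceeds $\log 2$, while mutual information can be infinite. The gap arises because a slightly biased estimator can exploit any dependence, even dependence that says nothing about the conditional mean. For Gaussian data, we give sharp thresholds that also cover vanishing correlations.

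## 1 Introduction

Many studies estimate a mean from a few expensive labels and many cheap predictions. Prediction-Powered Inference (PPI) combines the two (Angelopoulos et al., 2023a). Its tuned version, PPI++, is asymptotically no worse than the *classical* estimator, which averages the labels (Angelopoulos et al., 2023b).

Mani et al. (2025) showed that this guarantee fails in finite samples. With $n$ Gaussian labels, PPI++ helps only if the label and pseudo-label have correlation above $1/\sqrt{n-2}$ in absolute value. With independent pseudo-labels, its cross-fit version inflates the variance by the factor $1+2/(n-2)$. They conclude that users must assume their pseudo-labels are good enough.

Their motivating question is broader than PPI++: when can a labeled sample be trusted to judge the pseudo-labels? A calculation for one estimator cannot settle this. Another estimator might be far safer, and correlation might be the wrong measure of quality.

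We answer the question by **finding the exact exponent of the trade-off between harm and gain, over all estimators**. Call an estimator $\varepsilon$-safe if its mean squared error never exceeds $1+\varepsilon$ times the classical one. For bounded labels $Y$ and arbitrary pseudo-labels $F$, the boundary is, to exponential order,

$$n\,I(Y;F)=\log(1/\varepsilon).$$

Below this boundary, every safe estimator is asymptotically the classical one. Above it, one safe estimator obtains the entire oracle variance reduction. Our contributions are as follows.

- In Section 4.1, we find the Gaussian correlation thresholds, for unbiased estimators and for all estimators.
- In Section 4.2, we give the distribution-free thresholds. Efficiency at every distribution is compatible with any subexponentially small harm, and with no exponentially small harm.
- In Section 4.3, we give the finite-sample inequalities that connect safe estimators to hypothesis tests.
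- In Section 4.4, we construct a statistic that is never positively correlated with the classical error, and is negatively correlated with it whenever the statistic detects dependence. It explains why mutual information, rather than correlation, sets the threshold.

## 2 Related Work

The closest work is Mani et al. (2025). Their Gaussian formula has a precursor in the control variate literature (Lavenberg and Welch, 1981). Kelley and Wager (2026) give higher-order expansions for regression adjustment in experiments. These results concern particular estimators.

The efficiency bound for our problem goes back to Robins et al. (1994). Asymptotically efficient or asymptotically harmless estimators are developed by Zhang et al. (2019), Ji et al. (2025), Xu et al. (2025), van der Laan and van der Laan (2026), and Vadlamani et al. (2026). Kania et al. (2026) study the cost of adapting to unknown prediction quality in Gaussian testing, at the level of rates. To our knowledge, the optimal exponent of worst-case harm has not been identified before.

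Trading risk at one parameter against risk elsewhere is a classical theme (Bickel, 1983; Brown and Low, 1996). Our unbiased Gaussian threshold is a relative of the logarithmic penalty found there. Our lower bounds combine quantitative forms of classical admissibility arguments (Blyth, 1951; Hodges and Lehmann, 1951; Karlin, 1958) with the change of measure behind the Chernoff–Stein lemma.

Our construction uses universal tests in the style of Hoeffding (1965) and Zeitouni and Gutman (1991). It also uses leave-one-out corrections (Mickey, 1959) and a stability bound on their covariances (Kale et al., 2011). The statistic in Section 4.4 is related to kernel measures of dependence (Gretton et al., 2005). What is new there is a kernel that fixes the sign of the statistic's covariance with the estimation error, under every distribution.

## 3 Setup and Preliminaries

**Problem Setting:** We observe i.i.d. pairs $Z_i=(F_i,Y_i)\sim P$ for $i\le n$, and independent pseudo-labels $\tilde F_1,\dots,\tilde F_N\sim P_F$. We assume $N=N_n$ satisfies $N/(n+N)\to\tau\in(0,1]$. We allow $N=\infty$, in which case $P_F$ is known and $\tau=1$. The target is $\theta=\mathbb E Y$, and $\sigma^2=\operatorname{Var}Y$. Both refer to the law under discussion. The classical estimator is $\bar Y=n^{-1}\sum_iY_i$.

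Except in Section 4.1, labels lie in a known closed set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. This covers binary labels, ratings and bounded scores. The model $\mathcal P$ consists of all laws on $[0,1]\times\mathcal Y$.

Taking $F\in[0,1]$ loses nothing. Every standard Borel space embeds measurably in $[0,1]$, and our lower bounds keep $P_F$ fixed. Thus $F$ may be a vector of predictions, a text, or the full covariate.

**Definition 3.1 (Safety).** The excess error of an estimator $T$ is
$$\Delta_Q(T)=\mathbb E_Q(T-\theta)^2-\sigma^2/n.$$
We call $T$ *$\varepsilon$-safe* if $\Delta_Q(T)\le\varepsilon\sigma^2/n$ for every $Q$ in the model. We call it *unbiased* if $\mathbb E_QT=\theta$ for every $Q$ in the model.

**Definition 3.2 (Gain).** A sequence $T_n$ *gains nothing* at $P$ if $\liminf n\Delta_P(T_n)\ge0$. It is *efficient* at $P$ if
$$\limsup n\Delta_P(T_n)\le-\tau\operatorname{Var}_P(\mathbb E[Y\mid F]).$$

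The second condition says that $T_n$ attains the semiparametric efficiency bound in mean squared error (see van der Laan and van der Laan, 2026, Proposition 1).

**Definition 3.3 (Two Measures of Quality).** Call $Q$ *independent* if $Q=Q_F\otimes Q_Y$, and *mean-independent* if $\mathbb E_Q[Y\mid F]$ is almost surely constant. Let
$$I(P)=\inf_{Q\in\mathcal P\text{ independent}}\mathrm{KL}(P\|Q),\qquad J(P)=\inf_{Q\in\mathcal P\text{ mean-independent}}\mathrm{KL}(P\|Q).$$

Then $I(P)=\mathrm{KL}(P\|P_F\otimes P_Y)$ is the mutual information, and $J\le I$. Logarithms are natural.

## 4 Theoretical Analysis

We begin with Gaussian data, where our thresholds can be compared directly with that of PPI++. We then state the main results and their ingredients. Appendix A contains all proofs.

### 4.1 Warm Up: Gaussian Labels

In this subsection the model consists of jointly Gaussian laws with $F\sim N(0,1)$. The parameters $\theta\in\mathbb R$, $\sigma>0$ and the correlation $\rho\in(-1,1)$ are unknown. The mutual information is $I=-\frac12\log(1-\rho^2)$. An oracle reduces the error by $\rho^2\sigma^2/n$, so we define the *share* obtained by $T$ as $-n\Delta_P(T)/(\rho^2\sigma^2)$.

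**Theorem 4.1 (Thresholds, Gaussian Case).** *Let $L_n=\log\frac1{n\varepsilon_n}$ satisfy $L_n=O(n)$. Consider one of two classes:*

- *unbiased estimators, with $c=1$, assuming $L_n\to\infty$;*
- *all estimators, with $c=2$, assuming $L_n/\log n\to\infty$.*

*Let $P_n$ have fixed $\theta,\sigma$ and correlations satisfying $n^{-1/2}\le|\rho_n|\le\bar\rho<1$.*

*(a) If $\limsup cnI(P_n)/L_n<1$, every $\varepsilon_n$-safe sequence in the class has share at most $o(1)$.*

*(b) One $\varepsilon_n$-safe sequence in the class has share at least $1-o(1)$ along every such $P_n$ with $\liminf cnI(P_n)/L_n>1$.*

For weak correlations, the threshold is
$$|\rho|\approx\sqrt{\frac{2\log(1/(n\varepsilon))}{cn}}.$$
PPI++ has $n\varepsilon$ of order one, at the edge of this range. An unbiased estimator that is safer by a diverging factor needs a correlation of larger order than $n^{-1/2}$. When the harm must be smaller than every power of $1/n$, allowing bias halves the mutual information required.

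### 4.2 Thresholds for General Distributions

We return to bounded labels and arbitrary pseudo-labels.

**Theorem 4.2 (Threshold for All Estimators).** *Let $\varepsilon_n\in(0,1]$ satisfy $n^{-1}\log(1/\varepsilon_n)\to r\in[0,\infty)$.*

*(a) If $T_n$ is $\varepsilon_n$-safe and $I(P)<r$, then $\sqrt n(T_n-\bar Y)\to0$ in $P$-probability, and $T_n$ gains nothing at $P$.*

*(b) There is one sequence $T_n$, $\varepsilon_n$-safe for every $n$, that is efficient at every $P$ with $I(P)>r$.*

**Theorem 4.3 (Threshold for Unbiased Estimators).** *Both parts of Theorem 4.2 hold within the class of unbiased estimators, with $J$ in place of $I$.*

The size of the available gain is $\tau\operatorname{Var}(\mathbb E[Y\mid F])$. How safely that gain can be collected depends on a different quantity, $I$ or $J$. Settling for a fixed fraction of the gain does not improve the exponent.

**Corollary 4.1 (Price of Universal Efficiency).** *Let $\varepsilon_n\in(0,1]$. An $\varepsilon_n$-safe sequence that is efficient at every $P\in\mathcal P$ exists if and only if $\log(1/\varepsilon_n)=o(n)$.*

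For bounded labels, the harm of order $1/n$ incurred by PPI++ is therefore far from necessary. Harm $\exp(-n^{0.99})$ suffices.

### 4.3 Safe Estimators and Tests

The lower bounds say that a safe estimator can move away from $\bar Y$ only when it could also reject a null hypothesis.

**Proposition 4.1 (Safe Estimators Are Tests).** *Let $T$ be $\varepsilon$-safe, with $\varepsilon\ge0$. Suppose that $Q$ is independent, or that $Q$ is mean-independent and $T$ is unbiased. Then*
$$\mathbb E_Q(T-\bar Y)^2\le\varepsilon/\sqrt n.$$
*Consequently, for $P\ll Q$ with $P_F=Q_F$, every $t>0$ and every real $x$,*
$$P\big(\sqrt n\,|T-\bar Y|>t\big)\le P\Big(\sum_{i=1}^n\log\frac{dP}{dQ}(Z_i)>x\Big)+\frac{e^x\varepsilon\sqrt n}{t^2}.\tag{1}$$

Since $F$ may be the full covariate, this also covers estimators that train their own predictor. Mani et al. (2025) expected their conclusion to extend to such methods.

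For the upper bounds, it is natural to correct $\bar Y$ only after a test rejects. The test must use almost all the labels to reach the optimal exponent. The correction must also use almost all of them to be efficient. The next lemma lets the two share a sample.

**Lemma 4.1 (Gated Correction).** *Let $M$ be a block of $m$ labeled points. Let $\varphi\in[0,1]$ be a symmetric function of $m-1$ points that changes by at most $b$ when one point is replaced. Put $G_i=\varphi(Z_{M\setminus\{i\}})^2$ and $q=\mathbb E_QG_i$. For measurable $g:[0,1]\to[0,1]$, let $\bar g$ be its average over $N'$ unlabeled points, and set*
$$V_g=\frac1n\sum_{i\in M}G_i\,\big(\bar g-g(F_i)\big).$$
*Then $\mathbb E_QV_g=0$ and $\Delta_Q(\bar Y+V_g)\le-\dfrac{mq}{n^2}\,\Gamma_Q(g)$, where*
$$\Gamma_Q(g)=2\operatorname{Cov}_Q(g(F),Y)-\gamma\operatorname{Var}_Q g(F),\qquad\gamma=1+\frac m{N'}+4mb^2.$$

The whole bound is proportional to $q$. It therefore remains useful when the gate opens with exponentially small probability.

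### 4.4 Gains from Dependence Without Correlation

Gating will suffice for Theorem 4.3. Theorem 4.2 faces a further obstacle. Some laws have large mutual information but a constant conditional mean. There the test of independence rejects, and any nonzero unbiased correction does harm. We offset this harm with a small biased correction.

Define the approximate null sets
$$\mathcal N_k^I=\{Q:|\operatorname{Cov}_Q(F^i,Y^j)|\le1/k\ \text{ for }1\le i,j\le k\},$$
$$\mathcal N_k^J=\{Q:|\operatorname{Cov}_Q(F^i,Y)|\le1/k\ \text{ for }1\le i\le k\}.$$
These sets are weakly compact and decrease with $k$. By polynomial approximation, their intersections over $k$ are the independent and the mean-independent laws, respectively.

**Lemma 4.2 (Any Dependence Helps).** *Let $n,N\ge2$ and $k\ge1$. Let $S_0\in[-1,2]$ and $H\in[0,1]$ be functions of the data other than $Z_1,Z_2,\tilde F_1,\tilde F_2$. Put $S=S_0+(Y_1+Y_2)/n$ and*
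$$W=\frac H{2+S}\cdot\frac1k\sum_{i=1}^k(F_1^i-\tilde F_1^i)(F_2^i-\tilde F_2^i),\qquad\omega=(4nk^2)^{-4(k+1)}.$$
*For every $\lambda\ge0$ and $Q\in\mathcal P$,*
$$\Delta_Q(S+\lambda W)\le\Delta_Q(S)+\big(\lambda^2-2\lambda\omega\,\mathbf 1\{Q\notin\mathcal N_k^I\}\big)\,\mathbb E_QH.$$

Dividing by $2+S$ has two effects. It gives the identity $\mathbb E[W(S-\theta)]=-(2+\theta)\mathbb EW$. It also produces a positive definite kernel in $(Y_1,Y_2)$, which makes $\mathbb EW$ an integral of squares.

The lemma has a fixed-sample consequence for the *belief regions* of Mani et al. (2025), the sets of laws that a user considers plausible.

**Corollary 4.2 (Four Labels Suffice for Some Improvement).** *Fix $n\ge4$, $N\ge2$, and a weakly closed $\mathcal B\subset\mathcal P$ containing no independent law. There is $c_0>0$ such that, for every $\varepsilon\in(0,1]$, some $\varepsilon$-safe $T$ has $\Delta_P(T)\le-c_0\sqrt\varepsilon\,\sigma^2<0$ for all $P\in\mathcal B$.*

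The constant $c_0$ may be tiny. Still, the region may contain laws with constant $\mathbb E[Y\mid F]$, where no unbiased estimator improves on $\bar Y$.

## 5 Examples

**Binary labels.** Mean-independence and independence coincide, so $I=J$ and unbiasedness costs nothing in the exponent. Take balanced labels, a binary judge that is correct with probability $0.8$ in each class, and $N=\infty$. Then $I\approx0.193$, and the oracle variance reduction is $36\%$. Asymptotically, all of it is available with harm $e^{-0.19n}$. None of it is available with harm $e^{-0.20n}$.

**Ratings.** Every $P$ satisfies $J(P)\le\log2$. To see this, let $P'$ draw $F\sim P_F$ and then $Y\sim\mathrm{Bernoulli}(1-\mathbb E_P[Y\mid F])$. The law $(P+P')/2$ is mean-independent and is at least $P/2$. Hence, for $r>\log2$, a safe unbiased estimator gains nothing anywhere. In contrast, a perfect judge of a uniform five-point rating has $I=\log5$.

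**Dependence through spread.** Let $\mathcal Y=[0,1]$, let $F$ be uniform, and let $Y=(1+\xi F)/2$, where $\xi$ is an independent sign with small mean $\mu\ne0$. Comparing with $\mu=0$ gives $J\le\mu^2$. But $F=|2Y-1|$, so $I=\infty$. A biased estimator can collect the full gain at every exponent $r$, while an unbiased one gains nothing once $r>\mu^2$.

## 6 Discussion

**A Cautionary Note:** The no-free-lunch phenomenon applies to every estimator. Exponentially small harm rules out first-order gains from all sufficiently weak pseudo-labels.

**An Optimistic Note:** Subject to that limit, safety costs no first-order efficiency. The user chooses a tolerance for harm and needs no prior belief about pseudo-label quality.

**A Practical Note:** Our safety guarantees and inequality (1) hold at every $n$, but the efficiency statements are asymptotic. The distribution-free construction equals $\bar Y$ until $n$ is very large, and we do not propose it as a practical procedure. Good constants and the boundary case $I(P)=r>0$ remain open.

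## Appendix A: Proofs

We prove the lower bounds first, then the two lemmas, the upper bounds and the corollaries. The Gaussian case comes last. Throughout, $U=T-\bar Y$, so that
$$\Delta_Q(T)=\mathbb E_Q[U^2+2U(\bar Y-\theta)].\tag{2}$$

### A.1 Proposition 4.1 and the Lower Bounds

**Independent $Q$.** Let $\psi(t)=\log\mathbb E_Qe^{tY}$ and $dQ_t=e^{ty-\psi(t)}dQ$. By independence, $Q_t$ has the same $F$-marginal as $Q$. Its label mean is $\psi'(t)$, its label variance is $\psi''(t)$, and $\int_{\mathbb R}\psi''\le1$.

The likelihood ratio of all the data is $\Lambda_t=e^{n(t\bar Y-\psi(t))}$, and $\partial_t\Lambda_t=n(\bar Y-\psi'(t))\Lambda_t$. Safety and (2) give
$$\mathbb E_Q[U^2\Lambda_t]+\frac2n\mathbb E_Q[U\,\partial_t\Lambda_t]\le\frac\varepsilon n\psi''(t).$$
Safety also bounds $\mathbb E_{Q_t}U^2$ uniformly in $t$, which justifies Fubini's theorem on bounded intervals. Writing $B(t)=\mathbb E_{Q_t}U$ for the bias of $T$, we obtain
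$$\int_{t_-}^{t_+}\mathbb E_Q[U^2\Lambda_t]\,dt\le\frac\varepsilon n+\frac2n\big(B(t_-)-B(t_+)\big).$$
Now $B(t)^2\le(1+\varepsilon)\psi''(t)/n$, and $\psi''$ is integrable. So the boundary terms vanish along suitable sequences $t_\pm\to\pm\infty$.

Hoeffding's lemma gives $\psi(t)\le t\theta+t^2/8$, where $\theta$ is the mean under $Q$. Hence
$$\int_{\mathbb R}\Lambda_t\,dt\ge\int_{\mathbb R}e^{nt(\bar Y-\theta)-nt^2/8}dt\ge\sqrt{8\pi/n}.$$
Therefore $\mathbb E_QU^2\le\varepsilon/\sqrt{8\pi n}$.

**Mean-independent $Q$ and unbiased $T$.** For $|t|\le1/2$, the law $(1+t(y-\theta))\,dQ$ belongs to $\mathcal P$ and has $F$-marginal $Q_F$. Unbiasedness gives
$$\mathbb E_Q\Big[U\prod_{i=1}^n\big(1+t(Y_i-\theta)\big)\Big]=0.$$
The linear coefficient of this polynomial vanishes, so $\mathbb E_Q[U(\bar Y-\theta)]=0$. By (2), $\mathbb E_QU^2=\Delta_Q(T)\le\varepsilon/n$.

**Change of measure.** Since $P_F=Q_F$, the unlabeled data do not enter the likelihood ratio. Every event $E$ therefore satisfies
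$$P(E)\le P\Big(\sum_i\log\frac{dP}{dQ}(Z_i)>x\Big)+e^xQ(E).$$
Markov's inequality under $Q$ proves (1). ∎

**Part (a) of Theorems 4.2 and 4.3.** If $I(P)<r$, take $Q=P_F\otimes P_Y$.

If $T_n$ is unbiased and $J(P)<r$, take a mean-independent $Q$ with $\mathrm{KL}(P\|Q)<r$. Replace its $F$-marginal by $P_F$, keeping the conditional law of $Y$. Since $P_F\ll Q_F$, this preserves mean-independence. By the chain rule, it does not increase the divergence.

In either case, apply (1) with $x=nr'$, where $\mathrm{KL}(P\|Q)<r'<r$. The first term vanishes by the law of large numbers. The second vanishes because $r'<r$. Thus $\sqrt nU\to0$ in probability, and $\sqrt n(T_n-\theta)$ converges in law to $N(0,\sigma^2)$. Fatou's lemma gives $\liminf n\Delta_P(T_n)\ge0$. ∎

### A.2 Lemma 4.1: Gated Correction

Subtracting a constant from $g$ does not change $V_g$, so assume $\mathbb Eg(F)=0$. Put $v=\operatorname{Var}g(F)$ and write $V_g=V'-V''$, where
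$$V'=\frac{\bar g}n\sum_{i\in M}G_i,\qquad V''=\frac1n\sum_{i\in M}G_i\,g(F_i).$$
Given the labeled data, $V'$ has mean zero. It is therefore orthogonal to $V''$ and to $\bar Y-\theta$. Since $(\sum_iG_i)^2\le m\sum_iG_i$, we have $\mathbb EV'^2\le m^2qv/(n^2N')$.

The gate $G_i$ does not involve $Z_i$. Hence $\mathbb EV''=0$, and $\mathbb E[G_ig(F_i)(Y_j-\theta)]=0$ for $j\ne i$. It follows that
$$\mathbb E[V''(\bar Y-\theta)]=\frac{mq}{n^2}\operatorname{Cov}(g(F),Y).$$

It remains to bound $\mathbb EV''^2$. Each diagonal term satisfies $\mathbb E[G_i^2g(F_i)^2]\le qv$. For $i\ne j$, let $R$ be the other $m-2$ points of $M$, and let $G=\varphi(Z,R)^2$ for a fresh point $Z=(F,Y)$. Symmetry, conditional independence and Cauchy–Schwarz give
$$\mathbb E[G_iG_j\,g(F_i)g(F_j)]=\mathbb E\big[\mathbb E[G\,g(F)\mid R]^2\big]\le v\,\mathbb E\operatorname{Var}(G\mid R).$$
Let $G'$ be a conditionally independent copy of $G$ given $R$. Then $(G-G')_+\le2b\sqrt G$, so
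$$\mathbb E\operatorname{Var}(G\mid R)=\mathbb E(G-G')_+^2\le4b^2q.$$
Thus $\mathbb EV''^2\le mqv(1+4mb^2)/n^2$. Substituting these bounds into (2) proves the lemma. ∎

### A.3 Lemma 4.2: Any Dependence Helps

Write $W=H\kappa/(2+S)$, where $\kappa$ is the average over $i$ in the definition of $W$. The variable $\kappa$ is centered, bounded by one, and independent of $(S_0,H)$. Since $2+S\ge1$, we have $\mathbb EW^2\le\mathbb EH$.

Using $S-\theta=(2+S)-(2+\theta)$ and $\mathbb E[H\kappa]=0$, we get
$$\mathbb E[W(S-\theta)]=-(2+\theta)\,\mathbb EW.\tag{3}$$
Next,
$$\frac1{2+S}=n\int_0^\infty e^{-nt(2+S_0)}e^{-tY_1}e^{-tY_2}\,dt.$$
Set $h_i(t)=\operatorname{Cov}_Q(F^i,e^{-tY})$. Independence and Fubini's theorem give
$$\mathbb EW=\frac nk\sum_{i=1}^k\int_0^\infty\mathbb E\big[He^{-nt(2+S_0)}\big]\,h_i(t)^2\,dt\ \ge0.\tag{4}$$

Now suppose $Q\notin\mathcal N_k^I$. For some $i,j\le k$, the function $h=h_i$ has $|h^{(j)}(0)|>1/k$. All derivatives of $h$ are bounded by one on $[0,\infty)$.

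Put $u=1/(2nk^2)$ and $\zeta=(u/2)^{k+1}$, so that $\omega=\zeta^4$. By the mean value theorem for finite differences, some $\xi\in[0,ju]$ satisfies
$$\Big|\sum_{l=0}^j(-1)^{j-l}\binom jl h(lu)\Big|=u^j|h^{(j)}(\xi)|\ge u^j\Big(\frac1k-ku\Big)\ge\frac{u^j}{2k}.$$
Hence some $t_0\in[0,ku]$ has $|h(t_0)|\ge(u/2)^j/(2k)\ge2\zeta$. It follows that $|h|\ge\zeta$ on $[t_0,t_0+\zeta]\subset[0,1/n]$.

Since $2+S_0\le4$, equation (4) yields
$$2\,\mathbb EW\ge\frac{2n}ke^{-4}\zeta^3\,\mathbb EH\ge\omega\,\mathbb EH.$$
The last step uses $\zeta\le(4nk^2)^{-2}$ and $n\ge2$.

By (3) and (4), every $Q$ therefore satisfies $\mathbb E[W(S-\theta)]\le-\omega\mathbf 1\{Q\notin\mathcal N_k^I\}\mathbb EH$. Expanding $\mathbb E(S+\lambda W-\theta)^2$ completes the proof. ∎

### A.4 Part (b) of Theorems 4.2 and 4.3

Let $K$ stand for $I$ or $J$, and write $\mathcal N_k=\mathcal N_k^K$. Below, "large $n$" means $n\ge n_0$, where $n_0$ depends only on the sequence $N_n$. For $n<n_0$ we use $\bar Y$, which is safe and unbiased. Set
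$$k=\lfloor\log n\rfloor,\quad p=2\lceil\sqrt n\rceil,\quad m=n-2-2p,\quad\ell=m-1,\quad N'=\min(N-2,n^2).$$
Reserve $Z_1,Z_2,\tilde F_1,\tilde F_2$. Split the other labeled points into a pilot block of size $p$, a spread block of size $p$, and a main block $M$ of size $m$. Use $N'$ of the other unlabeled points in Lemma 4.1.

**Step 1: The gate.** Fix a sequence $(f_j)$ that is dense in $C([0,1]\times\mathcal Y)$ and satisfies $\|f_j\|_\infty\le j$. Inserting zeros into any dense sequence achieves this. For a law $R$, define
$$D_k(R)=\min_{Q\in\mathcal N_k}\ \max_{j\le k}\ \big\{\mathbb E_Rf_j-\log\mathbb E_Qe^{f_j}\big\}.$$
This is a 1-Lipschitz function of $(\mathbb E_Rf_j)_{j\le k}$ in the maximum norm. For the empirical law $\hat R$ of $\ell$ points, set
$$\varphi=\min\big\{1,\ k\,(D_k(\hat R)-s)_+\big\},\qquad s=\frac{\log(1/\varepsilon_n)+4\log n}{\ell}\to r.$$
Lemma 4.1 applies with $b=2k^2/\ell$, and its constant satisfies $\gamma\to1/\tau$.

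If $Q\in\mathcal N_k$, then $Q$ is a candidate in the minimum defining $D_k$. Markov's inequality for each $\exp\sum_if_j(Z_i)$ and a union bound give
$$q\le Q(D_k(\hat R)>s)\le ke^{-\ell s}=k\varepsilon_nn^{-4}.\tag{5}$$

Now fix $P$. We claim that $\liminf_kD_k(P)\ge K(P)$. Take a subsequence attaining the lower limit along which the minimizers converge weakly. Their limit $Q$ lies in every $\mathcal N_k$. For each fixed $j$,
$$\liminf_kD_k(P)\ge\mathbb E_Pf_j-\log\mathbb E_Qe^{f_j}.$$
The Donsker–Varadhan formula states that the supremum of $\mathbb E_Pf-\log\mathbb E_Qe^f$ over bounded continuous $f$ equals $\mathrm{KL}(P\|Q)$ (Dupuis and Ellis, 1997, Lemma 1.4.3). Since $\mathrm{KL}(P\|Q)\ge K(P)$, the claim follows.

The Lipschitz property also gives $\mathbb E_P(D_k(\hat R)-D_k(P))^2\le k^3/\ell\to0$. Therefore
$$q\to1\quad\text{under every fixed }P\text{ with }K(P)>r.\tag{6}$$

**Step 2: The predictor.** Fix a sequence $(g_j)$ that is dense in the continuous maps $[0,1]\to[0,1]$. Let $\mathcal G$ consist of $g_1,\dots,g_k$ and the functions $x^i/(\gamma k)$ and $(1-x^i)/(\gamma k)$ for $1\le i\le k$. Put $\eta=1/(4\gamma k^2)$.

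Split the pilot block into pairs $(Z,Z')$. Let $\hat\Gamma(g)$ be the average over these pairs of
$$\big(g(F)-g(F')\big)(Y-Y')-\tfrac\gamma2\big(g(F)-g(F')\big)^2.$$
This is unbiased for $\Gamma_Q(g)$, and its summands lie in an interval of length at most $3\gamma$. Let $\hat g$ be the first maximizer of $\hat\Gamma$ over $\mathcal G$ if the maximum is at least $2\eta$. Otherwise let $\hat g=0$.

By Hoeffding's inequality, for large $n$ and every $Q$,
$$Q\Big(\max_{\mathcal G}|\hat\Gamma-\Gamma_Q|>\eta\Big)\le6k\exp\Big(-\frac{2\sqrt n\,\eta^2}{9\gamma^2}\Big)\le\delta:=e^{-n^{1/3}}.$$
Outside this event, $\Gamma_Q(\hat g)\ge(\max_{\mathcal G}\Gamma_Q-3\eta)_+$. We always have $\Gamma_Q(\hat g)\ge-\gamma$. Thus $\bar\Gamma_Q:=\mathbb E_Q\Gamma_Q(\hat g)$ satisfies
$$\bar\Gamma_Q\ge(1-\delta)\big(\max_{\mathcal G}\Gamma_Q-3\eta\big)_+-\gamma\delta.$$
We record three consequences.

1. For large $n$, every $Q$ has $\bar\Gamma_Q\ge-\gamma\delta$.
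2. For large $n$, every $Q\notin\mathcal N_k^J$ has $\bar\Gamma_Q\ge0$. Indeed, one of the added functions has $\Gamma_Q(g)\ge2/(\gamma k^2)-1/(\gamma k^2)=4\eta$.
3. Every fixed $P$ has $\liminf\bar\Gamma_P\ge\tau\operatorname{Var}_P(\mathbb E[Y\mid F])$. Indeed, the $g_j$ approximate $\tau\mathbb E[Y\mid F]$ in $L^2(P_F)$, and $\gamma\to1/\tau$.

**Step 3: Small variances.** Let $A$ indicate that the labels in the spread block have range at least $1/n$, and put $\alpha=\mathbb E_QA$. If $A=1$, some label in the block is at least $1/(2n)$ from $\theta$. Chebyshev's inequality gives $\alpha\le4n^3\sigma^2$. With (5), for large $n$,
$$\alpha q\le\varepsilon_n\sigma^2\quad\text{for all }Q\in\mathcal N_k.\tag{7}$$
Under any fixed $P$ with $\sigma>0$, we have $\alpha\to1$.

Define $S=\bar Y+AV_{\hat g}$. Conditioning on the pilot and spread blocks fixes $\hat g$ and $A$, which are independent. For fixed $g$, the variable $V_g$ is centered and independent of all labeled points outside $M$. Hence $S$ is unbiased, and Lemma 4.1 and consequence 1 give
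$$\Delta_Q(S)\le-\frac m{n^2}\,\alpha q\,\bar\Gamma_Q\le\frac{\alpha q\,\gamma\delta}n.\tag{8}$$
If $K(P)>r$, then $\sigma>0$. By (6), (8) and consequence 3, $S$ is efficient at $P$.

**Step 4: Unbiased estimators.** Take $K=J$ and $T=S$. If $Q\notin\mathcal N_k^J$, consequence 2 and (8) give $\Delta_Q(T)\le0$. If $Q\in\mathcal N_k^J$, then (7) and (8) give $\Delta_Q(T)\le\varepsilon_n\sigma^2/n$, since $\gamma\delta\le1$ for large $n$. This proves Theorem 4.3.

**Step 5: All estimators.** Take $K=I$. Apply Lemma 4.2 to $S$ with $H=AG_{i_0}$ for a fixed $i_0\in M$, so that $\mathbb E_QH=\alpha q$. Its hypotheses hold because $|V_{\hat g}|\le1$ and none of $A,V_{\hat g},G_{i_0}$ uses a reserved point.

Set $T=S+\omega W$. By Lemma 4.2 and (8),
$$\Delta_Q(T)\le\begin{cases}\alpha q\,(\gamma\delta/n-\omega^2),&Q\notin\mathcal N_k^I,\\[2pt]\alpha q\,(\gamma\delta/n+\omega^2),&Q\in\mathcal N_k^I.\end{cases}$$
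Here $\omega^2=\exp(-\Theta(\log^2n))$, while $\delta=\exp(-n^{1/3})$. For large $n$, the first line is therefore nonpositive. The second is at most $\alpha q/n$, which is at most $\varepsilon_n\sigma^2/n$ by (7). So $T$ is $\varepsilon_n$-safe.

Finally, $n\Delta_P(T)\le n\Delta_P(S)+n\omega^2$, and $n\omega^2\to0$. Thus $T$ is efficient wherever $I(P)>r$. This proves Theorem 4.2. ∎

### A.5 The Corollaries

**Corollary 4.1.** If $\log(1/\varepsilon_n)=o(n)$, apply Theorem 4.2(b) with tolerance $\min(\varepsilon_n,1/n)$ and $r=0$. This gives efficiency whenever $I(P)>0$. When $I(P)=0$, the oracle gain is zero, and efficiency follows from safety.

Otherwise, $\varepsilon_n\le e^{-nr}$ along a subsequence, for some $r>0$. Choose correlated binary $F,Y$ with $I(P)<r$. The argument of Section A.1 shows that no safe sequence gains at $P$ along that subsequence. ∎

**Corollary 4.2.** The compact sets $\mathcal B\cap\mathcal N_k^I$ decrease to the empty set, so one of them is empty. For that $k$, apply Lemma 4.2 with $S=\bar Y$, $H=(Y_3-Y_4)^2$ and $\lambda=\omega\sqrt\varepsilon$.

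Since $\mathbb EH=2\sigma^2$, every law has excess error at most $2\omega^2\varepsilon\sigma^2\le\varepsilon\sigma^2/n$. On $\mathcal B$, where $\sigma>0$, the excess error is at most $-2\omega^2\sqrt\varepsilon\,\sigma^2$. ∎

### A.6 Theorem 4.1: Proofs for the Gaussian Setting

Put $\beta=\rho\sigma$ and $v=\sigma^2/n$. For a Gaussian law $P$, let $Q=P_F\otimes P_Y$. For $a>0$ with $a|\rho|<1$, a Gaussian integral gives
$$M_a:=\mathbb E_Q(dP/dQ)^{1+a}=(1-\rho^2)^{-a/2}(1-a^2\rho^2)^{-1/2}.$$
By Hölder's inequality, an event $E$ that involves $j$ labeled pairs satisfies
$$P(E)\le M_a^{j/(1+a)}\,Q(E)^{a/(1+a)}.\tag{9}$$

**Part (a).** For $a\le1$ we have $1-a^2\rho^2\ge(1-\rho^2)^{a^2}$, so $M_a\le e^{a(1+a)I}$. Fix $a$ small enough that $\limsup(1+a)cnI(P_n)/L_n<1$. Then (9) shows that, for some $c'>0$ and large $n$,
$$Q(E_n)\le e^{-(1/c-o(1))L_n}\quad\Longrightarrow\quad P_n(E_n)\le e^{-c'L_n}.\tag{10}$$

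*Unbiased estimators.* With $\sigma,\rho$ fixed, $\bar Y-\beta\bar F$ is complete and sufficient for $\theta$. Hence $\mathbb E[U\mid\bar Y-\beta\bar F]=0$. At $\rho=0$, equation (2) gives $\mathbb E_QU^2\le\varepsilon_nv$. At $P_n$, it gives
$$-\Delta_{P_n}(T)=\mathbb E[-2\beta U\bar F-U^2].$$
Fix $t>0$ and let $E_n=\{|U|>t|\beta|/\sqrt n\}$. Then $Q(E_n)\le\varepsilon_n/(t^2\rho_n^2)\le e^{-L_n}/t^2$, so $P_n(E_n)\to0$ by (10).

The integrand above is at most $\beta^2\bar F^2$ on $E_n$, and at most $2t\beta^2|\bar F|/\sqrt n$ elsewhere. The share is therefore at most $\sqrt{3P_n(E_n)}+2t$. Let $n\to\infty$ and then $t\to0$.

*All estimators.* Keep $\rho=0$ and $\sigma$ fixed, and give the mean the prior $N(\theta,v(1/\varepsilon_n-1))$. The posterior mean is $T_0=\bar Y-\varepsilon_n(\bar Y-\theta)$, with Bayes risk $(1-\varepsilon_n)v$. Safety gives $\mathbb E(T-T_0)^2\le2\varepsilon_nv$ under the mixture.

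Under that mixture, the sufficient statistic $\bar Y$ has law $N(\theta,v/\varepsilon_n)$. The density of the mixture with respect to $Q$ is thus at least $\sqrt{\varepsilon_n}$. Hence
$$\mathbb E_QU^2\le4v\sqrt{\varepsilon_n}+2v\varepsilon_n^2\le6v\sqrt{\varepsilon_n}.$$
The event $E_n=\{|U|>\sigma n^{-2}\}$ has $Q(E_n)\le6n^3\sqrt{\varepsilon_n}$. By (10), $P_n(E_n)$ decays faster than every power of $n$. Consequently
$$-\Delta_{P_n}(T)\le\mathbb E[(\bar Y-\theta)^2\mathbf 1_{E_n}]+2\sigma n^{-2}\,\mathbb E|\bar Y-\theta|=o(n^{-2}).$$
The oracle gain is at least $\sigma^2n^{-2}$, which proves (a).

**Part (b), unbiased estimators.** Given $L\to\infty$ with $L=O(n)$, we construct an unbiased estimator that is $(e^{-L}/n)$-safe. We again use $\bar Y$ for finitely many small $n$.

Apply an orthogonal (Helmert) transformation to $Z_4,\dots,Z_n$. It yields their mean $(\bar F_*,\bar Y_*)$ and, independently, $n-4$ i.i.d. centered pairs with the original covariance. Put $a=L^{1/4}$, $p=\lceil n/a\rceil$ and $\ell=n-4-p$.

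Let $\hat\beta$ be the average of $FY$ over $p$ of these pairs. It has mean $\beta$ and variance $\sigma^2(1+\rho^2)/p$. Let $\hat\rho$ be the uncentered correlation of the other $\ell$ pairs. Define
$$G=\mathbf 1\big\{(1-\hat\rho^2)^{(\ell-1)/2}\le e^{-L'}\big\},\qquad L'=(1+1/a)(L+3a^2)\sim L.$$
Set $V=-\frac{n-3}nG\hat\beta\bar F_*$ and $S=\bar Y+V$. By independence, $S$ is unbiased and
$$\Delta_P(S)=\frac{(n-3)\sigma^2}{n^2}\,\mathbb EG\,\Big(\frac{1+\rho^2}p-\rho^2\Big).\tag{11}$$
This is nonpositive unless $\rho^2\le2/p$.

At $\rho=0$, the variable $\hat\rho^2$ has law $\mathrm{Beta}(\frac12,\frac{\ell-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{\ell-1}2)$. Thus $Q(G=1)\le e^{-L'}$.

If $\rho^2\le2/p$, then $a^2\rho^2\le2a^3/n\le1/2$ for large $n$, so $\log M_a\le a(1+a)\rho^2$. By (9),
$$\mathbb EG\le e^{2a^2}e^{-L-3a^2}=e^{-L-a^2}.$$
Equation (11) now gives $n\Delta_P(S)/\sigma^2\le2ae^{-a^2}e^{-L}/n\le e^{-L}/n$, which is the required safety.

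Suppose $\liminf nI(P_n)/L>1$. Since $|\rho_n|\le\bar\rho$, the quantity $n\rho_n^2$ is at least a constant times $L$, so $p\rho_n^2\to\infty$. Also $\hat\rho-\rho_n=O_P(n^{-1/2})=o_P(|\rho_n|)$. Hence
$$-\tfrac{\ell-1}2\log(1-\hat\rho^2)=(1+o_P(1))\,nI(P_n),$$
and $\mathbb EG\to1$. By (11), the share tends to one. Taking $L=L_n$ proves (b) for $c=1$.

**Part (b), all estimators.** Put $\eta=n^{-3}\sqrt{\varepsilon_n}$. Use the preceding construction with $L=\log\frac1{n\eta}\sim L_n/2$, so that $S=\bar Y+V$ is $\eta$-safe. Let
$$A=\mathbf 1\{|Y_1|\le n\},\qquad B=\mathbf 1\{|Y_2-Y_3|\ge1/n\},$$
and let $C$ be $Y_1$ clipped to $[-n,n]$. Define
$$T=\bar Y+B\,(AV-\eta C).$$
By Gaussianity, $B$ is independent of $(\bar Y,Y_1,V)$. The variable $V$ is centered and independent of $(Y_1,Y_2,Y_3)$. Gaussian integration by parts gives $\mathbb E[C(\bar Y-\theta)]=v\,\mathbb EA$. Therefore
$$\Delta_P(T)=\mathbb EB\,\Big\{\mathbb EA\,\big(\Delta_P(S)-2\eta v\big)+\eta^2\,\mathbb EC^2\Big\}.$$
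Since $\Delta_P(S)\le\eta v$, $\mathbb EB\le2n^2\sigma^2$ and $|C|\le n$, we obtain $\Delta_P(T)\le2n^4\eta^2\sigma^2\le\varepsilon_nv$. So $T$ is $\varepsilon_n$-safe.

Under $P_n$, both $\mathbb EA$ and $\mathbb EB$ tend to one, and $\eta^2\mathbb EC^2=o(n^{-2})$. The share of $T$ is thus at least $1-o(1)$ whenever $\liminf2nI(P_n)/L_n>1$. ∎
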